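# Limiting Risk of the Enhanced Response Envelope with an Estimated Envelope and Many Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon and Zou derived the limiting prediction risk of the response envelope and the enhanced response envelope when $p/n\to\gamma$, assuming that the envelope subspace is known and that the number of responses $r$ is fixed. We remove both assumptions. The subspace is estimated by globally minimizing the nonconvex envelope objective, and $r/n\to\kappa\in[0,1)$. For $\kappa=0$, the known-envelope limits remain valid. For $\kappa>0$ and Gaussian predictors, we characterize the limiting risk by a deterministic variational problem that allows general predictor and immaterial covariances. Two new phenomena appear. The double descent peak becomes finite, with height of order $1/\kappa$. In the isotropic model, weak signals are missed entirely, and the risk converges to an explicit value exceeding that of the zero estimator. For a one-dimensional envelope, we obtain scalar equations and a sharp signal threshold. Proofs are given in the appendix.

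## 1 Introduction

The response envelope model of Cook, Li and Chiaromonte (2010) splits a response $\mathbf y\in\mathbb R^r$ into a material part, which depends on the predictors $\mathbf x\in\mathbb R^p$, and an independent immaterial part, which does not. Discarding the immaterial part can greatly reduce estimation variance. The subspace defining the split is unknown and is estimated by nonconvex optimization over a Grassmannian.

Several authors have considered envelopes in high dimensions. Su et al. (2016) and Guo, Balakrishnan and He (2023) studied sparse versions of the model. Kwon and Zou (2023) proposed the enhanced response envelope, a penalized estimator that is available for every $p$. Building on the ridge theory of Dobriban and Wager (2018) and Hastie et al. (2022), they computed its risk when $p/n\to\gamma$ and found that the limiting risk of the unpenalized envelope diverges at $\gamma=1$. Their theorems take the envelope as known and $r$ as fixed, and they leave the case of diverging $p$ and $r$ open. Jacobson and Kwon (2025) obtained limiting risks for predictor envelopes, again treating the population envelope quantities as known. For principal component regression, where the reduction is unsupervised, Huang, Hogg and Villar (2020) showed that the peak can be avoided, and Green and Romanov (2024) derived exact limits. We know of no earlier limiting risk for the likelihood-based envelope estimator when $n$, $p$ and $r$ grow proportionally.

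In this paper, we analyze the estimator with its estimated subspace when $p/n\to\gamma$ and $r/n\to\kappa\in[0,1)$. Our main result, Theorem 3, characterizes its limiting risk for $\kappa>0$. Together with the accompanying theorems, it shows that the known-envelope analysis is correct for $\kappa=0$ and fails in general for every $\kappa>0$. Estimating the subspace can help, since it removes the infinite peak. It can also hurt, since the fitted subspace may consist entirely of immaterial directions.

The variational problem resembles the auxiliary problem of Gordon (1988) and Thrampoulidis, Oymak and Hassibi (2015); versions of their comparison theorems for matrix variables appear in arXiv:2612.20278 and arXiv:2612.44434. We need matching bounds in both directions for a nonconvex matrix problem. We obtain them from strong convergence of random matrices (Haagerup and Thorbjørnsen, 2005; Fan, Sun and Wang, 2021). Creation operators were used to compute extreme eigenvalues by Lehner (1999), and Gerhold and Shalit (2021) connected strong convergence with joint matrix ranges.

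Section 2 reviews and reformulates the estimator. Section 3.1 treats $r=o(n)$, Section 3.2 the double descent peak, Section 3.3 the general limit, and Section 3.4 the explicit formulas. Section 4 discusses what remains open.

## 2 Enhanced response envelope

### 2.1 Review of the model and the estimator

***Envelope model.*** We observe $n$ independent copies of
$$
\mathbf y=\beta\mathbf x+\boldsymbol\varepsilon,\qquad \beta=\Gamma\eta,\qquad 
\boldsymbol\varepsilon\sim N(0,\Sigma),\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T .
$$
Here $(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma$ has $u$ columns, and $\eta$ is deterministic. The predictor is independent of the error, with mean zero and covariance $\Sigma_x$.

Throughout, $X$, $Y$ and $E$ denote the predictor, response and error matrices **divided by $\sqrt n$**. Thus $Y=X\beta^T+E$ and $S_Y=Y^TY$.

***Estimator.*** For a working dimension $d\ge1$ and $\lambda>0$, let $\hat G$ be any measurable global minimizer of
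$$
\log\det\{G^TY^T(XX^T+\lambda I)^{-1}YG\}+\log\det(G^TS_Y^{-1}G),\qquad G^TG=I_d, \tag{1}
$$
and put
$$
\hat\beta(\lambda)=\hat G\hat G^TY^TX(X^TX+\lambda I)^{-1}.
$$
This is the estimator of Kwon and Zou, whose matrix $S^\lambda_{Y|X}$ equals $\lambda Y^T(XX^T+\lambda I)^{-1}Y$. The envelope estimator $\hat\beta(0)$ is any limit point as $\lambda\downarrow0$. Replacing $\hat G$ by $\Gamma$ gives the known-envelope estimator $\hat\beta_\Gamma(\lambda)$.

### 2.2 A joint formulation

Put $\Delta_n=YG-Xb$ for $b\in\mathbb R^{p\times d}$, and define
$$
P_n=\begin{cases}
\lambda^{-1}\Delta_n^T\Delta_n+b^Tb, &\text{(I) }\lambda>0,\\
b^Tb,\ \text{ subject to }\Delta_n=0, &\text{(II) }\lambda=0,\ \gamma+\kappa>1,\\
\Delta_n^T\Delta_n, &\text{(III) }\lambda=0,\ \gamma+\kappa<1.
\end{cases}
$$
For large $n$ we have $\hat\beta=\hat G\hat b^T$, where $(\hat G,\hat b)$ minimizes
$$
J_n(G,b)=\log\det P_n+\log\det(G^TS_Y^{-1}G),\qquad G^TG=I_d. \tag{2}
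$$

In case I, this holds because the ridge coefficient minimizes $P_n$ in the Loewner order. In case III, the objective (1) plus $d\log\lambda$ converges uniformly as $\lambda\downarrow0$. In case II, the first term of (1) increases to $\log\det(b^Tb)$ with $b=X^+YG$ when $Xb=YG$, and to $+\infty$ otherwise. Limit points of minimizers of an increasing family of continuous functions on a compact set minimize the limit.

## 3 Theory

The loss and the prediction risk are
$$
L(\hat\beta)=\|(\hat\beta-\beta)\Sigma_x^{1/2}\|_F^2,\qquad R(\hat\beta|X)=\mathrm E\{L(\hat\beta)\mid X\}.
$$
The following condition is always in force.

**(A)** The dimensions $p,r$ are nondecreasing in $n$, with $p/n\to\gamma\in(0,\infty)$ and $r/n\to\kappa\in[0,1)$. The quantities $u,d,\lambda,\Omega$ are fixed. For some $M$, we have $\|\eta\|_F\le M$, and the eigenvalues of $\Sigma_x$ and $\Sigma$ lie in $[1/M,M]$.

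In Theorems 2–5, samples of different sizes are taken to be independent.

### 3.1 Validity of the known-envelope limits

For $\Sigma_x=I$, $\|\eta\|_F^2=c^2$ and fixed $r$, Theorem 2 of Kwon and Zou states that
$$
R(\hat\beta_\Gamma(0)|X)\to
\begin{cases}\operatorname{tr}(\Omega)\frac{\gamma}{1-\gamma},&\gamma<1,\\[2pt]
c^2(1-\frac1\gamma)+\frac{\operatorname{tr}(\Omega)}{\gamma-1},&\gamma>1,\end{cases}
\qquad
R(\hat\beta_\Gamma(\lambda^*)|X)\to\operatorname{tr}(\Omega)\gamma\, m(-\lambda^*). \tag{3}
$$
Here $\lambda^*=\operatorname{tr}(\Omega)\gamma/c^2$ and $m$ is the Marchenko–Pastur Stieltjes transform.

**Theorem 1.** *Let $\kappa=0$ and $d=u$, and suppose that $\lambda>0$ or $\gamma\ne1$. Let the entries of $\sqrt n\,X\Sigma_x^{-1/2}$ come from an i.i.d. array, with finite fourth moment if $\Sigma_x=I$ and finite twelfth moment otherwise. Assume that, for some $c_0>0$ and all $n$,*
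$$
\sum_{k=0}^{u-1}\Omega^k\eta\eta^T\Omega^k\succeq c_0I_u. \tag{4}
$$
*Then $R(\hat\beta(\lambda)|X)-R(\hat\beta_\Gamma(\lambda)|X)\to0$ almost surely. In particular, the limits (3) hold with the estimated envelope whenever $r=o(n)$.*

The matrix in (4) is positive definite exactly when $\Gamma$ spans the smallest reducing subspace of $\Sigma$ containing $\operatorname{span}(\beta)$. Thus (4) only asks that the definition of the envelope hold uniformly in $n$.

### 3.2 The double descent peak

**Theorem 2.** *Let $\mathbf x$ be Gaussian and $0<\kappa\le\bar\kappa<1$. There is a constant $C=C(d,M,\bar\kappa)$ such that, for every $\gamma$, almost surely,*
$$
\limsup R(\hat\beta(0)|X)\le C\Big(1+\frac1{\kappa+|1-\gamma|}\Big).
$$
*If $\gamma+\kappa>1$, then also*
$$
\liminf R(\hat\beta(0)|X)\ge\frac{d(1-\sqrt\kappa)^2}{M(\sqrt\kappa+\sqrt{\gamma+\kappa-1})^2}.
$$

At $\gamma=1$ the risk is therefore of exact order $1/\kappa$, whereas the first limit in (3) diverges. In case II the objective contains $\log\det(b^Tb)$, so the estimator selects combinations of responses that can be interpolated with small coefficients. With proportionally many responses, such combinations exist.

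### 3.3 Limiting prediction risk

For finite tuples $U,U'$ in a real Hilbert space, write $U^*U'$ for the matrix of inner products. For a self-adjoint operator $A$, define the matrix-valued spectral measure $\mathfrak m_A(U)$ by
$$
\int\varphi\,d\mathfrak m_A(U)=U^*\varphi(A)U .
$$
We write $\mathfrak m_A(U,U')$ for the measure of the concatenated tuple. Spectral distributions converge *without outliers* if they converge weakly and the largest distance from an eigenvalue to the limiting support tends to zero.

**(B)** The predictor is Gaussian and $\kappa>0$. The spectral distributions of $\Sigma_x$ and $\Omega_0$ converge without outliers to $F$ and $\nu$. With $a_n=\Sigma_x^{1/2}\eta^T$, the measure $\mathfrak m_{\Sigma_x}(a_n)$ converges weakly to $\Lambda$.

Put $\Psi=\Lambda(\mathbb R)+\Omega$. Let $\mu$ be the probability measure whose Stieltjes transform solves
$$
z=-\frac1{m_\mu(z)}+\kappa\int\frac{\omega\,d\nu(\omega)}{1+\omega m_\mu(z)} .
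$$
A *configuration* consists of the following objects.

1. A real Hilbert space $\mathcal N$, a self-adjoint operator $K_0$ with spectrum in $\operatorname{supp}\mu$, a $u$-tuple $y$ and a $d$-tuple $\xi$, such that $\mathfrak m_{K_0}(y,\xi)=\operatorname{diag}(\Psi\mu,I_d\,\mu)$. We put $K=K_0+yy^*$.
2. A real Hilbert space $\mathcal P$, a self-adjoint operator $T$ with spectrum in $\operatorname{supp}F$, a $u$-tuple $a$ and a $d$-tuple $\zeta$, such that $\mathfrak m_T(a,\zeta)=\operatorname{diag}(\Lambda,I_dF)$.
3. Tuples $H,V\in\mathcal N^d$ and $B\in\mathcal P^d$ such that
$$
H^*KH=I_d,\qquad V^*V=\gamma B^*\zeta\zeta^*B .
$$

For a configuration, define
$$
\Delta=KH-y\Psi^{-1}a^*B-\xi\{B^*(I-a\Psi^{-1}a^*)B\}^{1/2}-V,\qquad Q=H^*H,
$$
and
$$
P=\begin{cases}
\lambda^{-1}\Delta^*\Delta+B^*T^{-1}B&\text{in case I},\\
B^*T^{-1}B,\ \text{ subject to }\Delta=0,&\text{in case II},\\
\Delta^*\Delta&\text{in case III}.
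\end{cases}
$$
The limiting problem is
$$
J_*=\inf_{\text{configurations}}\{\log\det P+\log\det Q\}, \tag{5}
$$
and the loss of a configuration is
$$
L_\infty=\operatorname{tr}(B^*B)-2\operatorname{tr}(B^*a\,y^*H)+\operatorname{tr}(a^*a).
$$
The problem is deterministic and depends only on $(d,\gamma,\kappa,\lambda,F,\nu,\Lambda,\Omega)$.

**Theorem 3.** *Assume (B) and one of cases I–III, with any $u\ge0$ and $d\ge1$. The infimum in (5) is finite and attained, and the following hold almost surely.*

*(i) $\min J_n\to J_*$.*

*(ii) The sequence $(L(\hat\beta(\lambda)),\Gamma^T\hat G)$ is bounded, and each of its limit points equals $(L_\infty,y^*H)$ for some minimizer of (5).*

*(iii) Every limit point of $R(\hat\beta(\lambda)|X)$ lies between the infimum and the supremum of $L_\infty$ over the minimizers. If the minimizers share one value of $L_\infty$, both the loss and the risk converge to it.*

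The theorem permits a misspecified dimension $d\ne u$, arbitrary alignment of $\eta$ with $\Sigma_x$, and the point $(\gamma,\lambda)=(1,0)$. Through $\mu$, the limit depends on the immaterial covariance, which plays no role in (3).

### 3.4 Explicit limits and a phase transition

In this subsection, assume (B) with $\Sigma_x=I$ and $\Omega_0=\sigma^2I$, and consider case I or II. Then
$$
d\mu(z)=(1-\kappa)\,d\delta_0(z)+\frac{\sqrt{(z_+-z)(z-z_-)}}{2\pi\sigma^2z}\,1_{[z_-,z_+]}(z)\,dz,\qquad z_\pm=\sigma^2(1\pm\sqrt\kappa)^2 .
$$
Let $c^2=\lim\|\eta\|_F^2$. Let $h$ be the largest eigenvalue of $\Psi^{-1}\Lambda(\mathbb R)$, which is the limiting largest squared canonical correlation between $\mathbf x$ and $\mathbf y$.

For $t,\rho>0$ and $0\le v<1/\lambda$, with $1/0=\infty$, define
$$
D(z)=vz^2-2\rho tz+\rho t^2,\qquad
f_0(t,\rho,v)=1+v-\frac{\gamma v}{1-\lambda v}-v^2\int\frac{z^2}{D(z)}\,d\mu(z).
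$$
We use the convention $0\cdot\infty=0$. Let $\rho_0$ be the largest $\rho$ such that, for every $t>0$, some $v\in(\rho,1/\lambda)$ satisfies $f_0(t,\rho,v)\ge0$.

**Theorem 4.** *There is exactly one pair $(t_0,v_0)$, with $t_0>0$ and $v_0\in(\rho_0,1/\lambda)$, such that $f_0=\partial_vf_0=0$ at $(t_0,\rho_0,v_0)$. Let $D_0$ be the corresponding polynomial. There is $h_0=h_0(\gamma,\kappa,\lambda)>0$ such that, for all $u$ and $d$, if $h<h_0$, then almost surely*
$$
\Gamma^T\hat G\to0,\qquad R(\hat\beta(\lambda)|X)\to c^2+d\tau_0^2,\qquad
\tau_0^{-2}=v_0^2\int\frac{z^3}{D_0(z)^2}\,d\mu(z).
$$

The limit exceeds $c^2$, the risk of the zero estimator. By scaling, $\tau_0^2$ is proportional to the immaterial variance $\sigma^2$, while the known-envelope risk is free of $\sigma^2$. Hence Theorem 1 does not extend to any $\kappa>0$.

For $u=d=1$ we can treat every signal strength. Let $c>0$ and $s^2=c^2+\Omega$, so that $h=c^2/s^2$. Let $\mu_y$ be the probability measure with Stieltjes transform $m_\mu/(1+s^2m_\mu)$, and put
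$$
\mu_1=h\mu_y+(1-h)\mu,\qquad f_1(t,\rho,v)=1+v-v^2\int\frac{z^2}{D(z)}\,d\mu_1(z).
$$
Call $(t,\rho,v)$ *admissible* if $D\ge0$ on $\operatorname{supp}\mu_1$ and $f_0,f_1\ge0$. Let $\rho(t)$ be the supremum of those $\rho$ for which $(t,\rho,v)$ is admissible for some $v$.

**Theorem 5.** *Let $u=d=1$ and $c>0$.*

*(i) We have $\rho_*:=e^{J_*}=\min_{t>0}\rho(t)$. Almost surely, every limit point of $(L(\hat\beta(\lambda)),|\Gamma^T\hat G|)$ has the form*
$$
\big(c^2+\tau^2+\theta^2(1-2c^2q),\ c|\theta|q\big),\qquad q=v\int\frac{z}{D(z)}\,d\mu_y(z).
$$
*Here $t$ minimizes $\rho(\cdot)$, $v$ is the unique number making $(t,\rho_*,v)$ admissible, and $(\theta^2,\tau^2)$ is determined by*
$$
\theta^2\partial_vf_1+\tau^2\partial_vf_0=0,\qquad
v^2\int\frac{z^3}{D(z)^2}\,(\theta^2d\mu_1+\tau^2d\mu)=1. \tag{6}
$$
*If the minimizing $t$ is unique, the risk converges to the displayed loss.*

*(ii) Fix $\gamma,\kappa,\lambda,\sigma^2,s^2$ and vary $h$. The threshold $h_c=\sup\{h\in(0,1):\rho_*=\rho_0\}$ is positive. For $h<h_c$, the conclusion of Theorem 4 holds. For $h>h_c$, $\liminf|\Gamma^T\hat G|>0$ almost surely. If $\lambda>0$, then $h_c\to0$ as $\kappa\to0$.*

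## 4 Discussion

Treating the envelope as known gives the correct limiting risk when $r=o(n)$. When $r$ is proportional to $n$, estimating the subspace changes the risk at first order, and problem (5) describes the change.

Some questions remain. We have not shown that all minimizers of (5) have the same loss for every parameter value. If minimizers with different losses tie, Theorem 3 restricts the possible limits without choosing among them. Our results also concern global minimizers of (1), while practical algorithms may return local ones. Finally, for $\kappa>0$ we assume Gaussian predictors, and throughout we keep $(d,\lambda)$ fixed. It would be useful to cover other predictor distributions and cross-validated tuning.

## Appendix A Proofs of Theorems

We use the Marchenko–Pastur and Bai–Yin theorems and standard Gaussian concentration inequalities without further comment.

### A.1 Proof of Theorem 1

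In cases I and II, put $v_n=n^{-1}\operatorname{tr}(XX^T+\lambda I)^{-1}$, which stays bounded away from zero and infinity. For $\lambda>0$ and bounded deterministic vectors $w,w'$,
$$
w^T\{\lambda(X^TX+\lambda I)^{-1}-(I+v_n\Sigma_x)^{-1}\}w'\to0\quad\text{a.s.}
$$
See Bai, Miao and Pan (2007, Theorem 1) for $\Sigma_x=I$, and Rubio and Mestre (2011, Theorem 1) in general. With $W=v_n^{-1}(XX^T+\lambda I)^{-1}$, this gives
$$
\beta X^TWX\beta^T-\beta\Sigma_x(I+v_n\Sigma_x)^{-1}\beta^T\to0 .
$$
For $\gamma>1$ this extends to $\lambda=0$, because $XX^T$ is bounded below. Letting $\lambda\to\infty$ gives $\beta(X^TX-\Sigma_x)\beta^T\to0$. In case III, take instead $W=n(n-p)^{-1}(I-XX^+)$.

Define $M_2=\Sigma+\beta\Sigma_x\beta^T$. Define $M_1=\Sigma+\beta\Sigma_x(I+v_n\Sigma_x)^{-1}\beta^T$ in cases I and II, and $M_1=\Sigma$ in case III. In every case, $M_2-M_1\succeq c_1\beta\beta^T$ for some $c_1>0$.

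Condition on the designs. The matrix $W$ is bounded, $\operatorname{tr}W=n$, and $r=o(n)$. Hence
$$
\|Y^TWY-M_1\|+\|S_Y-M_2\|\to0
$$
in probability. Therefore $j(\hat G)\le j(\Gamma)+o_P(1)$, where
$$
j(G)=\log\det(G^TM_1G)+\log\det(G^TM_2^{-1}G).
$$
Let $G_0$ complete $G$ to an orthogonal matrix. As in the Fisher consistency argument of Cook and Zhang (2016),
$$
j(G)-j(\Gamma)=\log\frac{\det(G^TM_1G)\det(G_0^TM_1G_0)}{\det M_1}+\log\frac{\det(G_0^TM_2G_0)}{\det(G_0^TM_1G_0)} .
$$
The first term is at least $\|G_0^TM_1G\|_F^2/\|M_1\|^2$. The second is at least $\log(1+c_1\|G_0^T\beta\|_F^2/\|M_1\|)$. Thus $\hat G_0^T\beta$ and $\hat G_0^TM_1\hat G$ tend to zero in probability, and so does $\hat G_0^T\Sigma\hat G$.

Inserting $I=\hat G\hat G^T+\hat G_0\hat G_0^T$ and using induction on $k$ gives
$$
\hat G_0^T\Sigma^k\beta=\hat G_0^T\Gamma\Omega^k\eta\to0 .
$$
By (4), $\hat G_0^T\Gamma\to0$. Since $d=u$, we get $\|\hat G\hat G^T-\Gamma\Gamma^T\|_F\to0$.

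Both estimators are projections of one matrix whose operator norm is at most $C(1+\|E\|)$. The difference of their losses therefore tends to zero in probability and is uniformly integrable. ∎

### A.2 Proof of Theorem 2

Write $X=Z\Sigma_x^{1/2}$ and $\hat\delta=\Sigma_x^{1/2}(\hat b-\beta^T\hat G)$. Then
$$
L(\hat\beta)=\|\hat\delta\|_F^2+\|(I-\hat G\hat G^T)\beta\Sigma_x^{1/2}\|_F^2, \tag{7}
$$
and the last term is at most $M^3$. We first bound the loss and then pass to the risk.

***The case $\gamma+\kappa\le1$.*** Here $\gamma<1$, $\hat b=X^+Y\hat G$ and $\hat\delta=Z^+E\hat G$. Chevet's inequality gives
$$
\mathrm E(\|Z^+E\Sigma^{-1/2}\|\mid Z)\le n^{-1/2}\|Z^+\|_F+(r/n)^{1/2}\|Z^+\| .
$$
Since $\kappa\le1-\gamma$, almost surely
$$
\limsup\|Z^+E\|\le\sqrt M\Big(\sqrt{\frac\gamma{1-\gamma}}+\frac{\sqrt\kappa}{1-\sqrt\gamma}\Big)\le3\sqrt{\frac M{1-\gamma}} .
$$
The upper bound follows from $1-\gamma\ge(\kappa+|1-\gamma|)/2$.

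***The case $\gamma+\kappa>1$.*** For vectors $g,b$, the equation $Yg=Xb$ is equivalent to $Eg=Z\delta$, where $\delta=\Sigma_x^{1/2}(b-\beta^Tg)$.

In an orthonormal basis adapted to the column space of $E$, split $Z$ into independent Gaussian blocks $Z_1$ and $Z_2$, with $r$ and $n-r$ rows. The possible $\delta$ form $\ker Z_2$, and $\|Eg\|=\|Z_1\delta\|$. The restriction of $Z_1$ to this kernel is an $r\times(p-n+r)$ Gaussian matrix. Its $d$ largest singular values tend to
$$
\omega=\sqrt\kappa+\sqrt{\gamma+\kappa-1}.
$$
Thus every interpolating pair with $\|g\|=1$ has $\|\delta\|\ge(1-\sqrt\kappa)/(\sqrt M\omega)-o(1)$. With (7), this gives the lower bound.

For the upper bound we use an exchange argument. Suppose that a $d$-dimensional subspace $\mathcal G$ satisfies $Yg\in\operatorname{col}X$ and $\|X^+Yg\|^2\le q\|g\|^2$ for all $g\in\mathcal G$. We claim that
$$
\|\hat b\|^2\le q\,\|S_Y\|\,\|S_Y^{-1}\|. \tag{8}
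$$
Rotate $\hat G$ so that $\hat b^T\hat b$ is diagonal, with its largest entry last. Replace the last column of $\hat G$ by a unit vector of $\mathcal G$ orthogonal to the other columns. By Schur complements, the first determinant in (2) is multiplied by at most $q/\|\hat b\|^2$, and the second by at most $\|S_Y\|\|S_Y^{-1}\|$. Optimality gives (8).

The top $d$ right singular vectors of the restricted $Z_1$ provide such a subspace, with $q\le C(1+\omega^{-2})$. The condition number of $S_Y$ is eventually bounded in terms of $M$ and $\bar\kappa$. Since $\omega^2\ge(\kappa+|1-\gamma|)/2$, the upper bound follows.

***Passage to the risk.*** We show that, almost surely,
$$
\limsup\|\hat b\|<\infty,\qquad \limsup \mathrm E\{L(\hat\beta)^2\mid X\}<\infty. \tag{9}
$$
If $\lambda>0$ or $\gamma<1$, this follows from $\|\hat b\|\le C\|Y\|$.

In case II, the span of the top $n-r+d$ left singular vectors of $X$ meets $\operatorname{col}Y$ in dimension at least $d$. The corresponding singular values are bounded below, because $1-\kappa<\min(1,\gamma)$. Hence (8) gives $\|\hat b\|^2\le C\|S_Y\|^2\|S_Y^{-1}\|$.

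Moreover, $S_Y\succeq E^T(I-\Pi_1)E$, where $\Pi_1$ projects onto $\operatorname{col}(X\beta^T)$. Given $X$, the right side is a scaled Wishart matrix with at least $n-u$ degrees of freedom. Since $\kappa<1$, each fixed moment of the norm of its inverse is eventually bounded. This proves (9), and uniform integrability transfers both bounds to the risk. ∎

### A.3 Proof of Theorem 3

#### A.3.1 A replacement lemma for a Gaussian matrix

Let $K_n\in\mathbb R^{n\times n}$ and $T_n\in\mathbb R^{p\times p}$ be bounded deterministic symmetric matrices whose spectral distributions converge without outliers to $\mu$ and $F$. Let $U_n$ and $O_n$ be deterministic tuples of fixed lengths for which $\mathfrak m_{K_n}(U_n)$ and $\mathfrak m_{T_n}(O_n)$ converge. Let $Z_n\in\mathbb R^{n\times p}$ have independent $N(0,1/n)$ entries.

The *profile* of a pair $H_n\in\mathbb R^{n\times d}$, $B_n\in\mathbb R^{p\times d}$, which may depend on $Z_n$, is
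$$
\big(\mathfrak m_{K_n}(U_n,H_n,Z_nB_n),\ \mathfrak m_{T_n}(O_n,B_n)\big).
$$

A *model* consists of real Hilbert spaces $\mathcal N,\mathcal P$ with self-adjoint operators $K,T$, whose spectra lie in $\operatorname{supp}\mu$ and $\operatorname{supp}F$, together with tuples $U,\xi,H,V$ in $\mathcal N$ and $O,\zeta,B$ in $\mathcal P$. We require that $U$ and $O$ have the limiting spectral measures and that
$$
\mathfrak m_K(U,\xi)=\operatorname{diag}(\mathfrak m_K(U),I_d\,\mu),\qquad
\mathfrak m_T(O,\zeta)=\operatorname{diag}(\mathfrak m_T(O),I_dF),\qquad
V^*V=\gamma B^*\zeta\zeta^*B .
$$
The profile of a model is
$$
\big(\mathfrak m_K(U,H,\xi(B^*B)^{1/2}+V),\ \mathfrak m_T(O,B)\big).
$$

**Lemma 1.** *(a) Almost surely, every weak limit point of the profiles of any bounded sequence is the profile of a model. (b) For each model, almost surely some bounded sequence has profiles converging to its profile.*

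The proof uses the following result of Fan, Sun and Wang (2021, Section 4.2). Let $W_N$ be a GOE matrix with off-diagonal variance $1/N$, and let $\mathbf A_N$ be a fixed number of bounded deterministic matrices. Let $s$ be a standard semicircular element free from $\mathbf A_N$. For every self-adjoint polynomial $q$ and every $\epsilon>0$, almost surely for large $N$, the spectrum of $q(W_N,\mathbf A_N)$ lies within $\epsilon$ of that of $q(s,\mathbf A_N)$. Consequently, almost surely, for all polynomials $q$,
$$
\|q(W_N,\mathbf A_N)\|\le\|q(s,\mathbf A_N)\|+o(1). \tag{10}
$$

*Proof of Lemma 1.*

**Step 1: an operator representation.** Put $N=n+p$, and let $\Pi,\Pi'$ project $\mathbb R^N$ onto $\mathbb R^n$ and $\mathbb R^p$. Extend $K_n,T_n$ by zero, and write $Z_n=(N/n)^{1/2}\Pi W_N\Pi'$.

Fix finitely many bounded deterministic sequences of vectors, called *seeds*, that include the columns of $U_n$ and $O_n$. Let $S=\sum ww^T$, summed over the seeds.

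Let $\ell=N^{-1/2}(\ell_{ij})$ be the $N\times N$ matrix of creation operators on the full Fock space over $\mathbb C^{N^2}$. The relations $\ell_{ij}^*\ell_{kl}=\delta_{ik}\delta_{jl}$ give
$$
\ell^*A\ell=N^{-1}\operatorname{tr}(A)\,1\qquad(A\in\mathbb C^{N\times N}). \tag{11}
$$
The element $s=\ell+\ell^*$ is semicircular and free from $\mathbb C^{N\times N}$ (Shlyakhtenko, 1997).

Fix a free ultrafilter. Let $\mathcal A$ be the ultraproduct of the $C^*$-algebras generated by $\ell$ and $\mathbb C^{N\times N}$. Let $\mathcal A_0$ be its unital subalgebra generated by $s,\Pi,K,T,S$. Let $\mathcal H$ be the Hilbert space ultraproduct of the spaces $\mathbb C^N$.

By (10), sending $s$ to $(W_N)$ and each deterministic matrix to itself defines a representation of $\mathcal A_0$ on $\mathcal H$. A representation of a $C^*$-subalgebra extends to a representation of the whole algebra on a larger Hilbert space (Dixmier, 1977, Proposition 2.10.2). We therefore let $\mathcal A$ act on some $\mathcal H'\supseteq\mathcal H$.

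Put $\ell_1=(1+\gamma)^{1/2}\Pi\ell$ and $\ell_2=(1+1/\gamma)^{1/2}\Pi'\ell$. For continuous $\varphi$, (11) gives
$$
\ell_1^*\varphi(K)\ell_1=\int\varphi\,d\mu,\qquad 
\ell_2^*\varphi(T)\ell_2=\int\varphi\,dF,\qquad
Z=\ell_1\Pi'+\sqrt\gamma\,\Pi\ell_2^* . \tag{12}
$$
Since $S$ has bounded rank, (11) also gives $SA\ell=0$ in $\mathcal A$ for every polynomial $A$ in $\Pi,K,T$. The seeds span the range of $S$ on $\mathcal H$. Hence
$$
\ell^*Aw=0\quad\text{for every seed }w. \tag{13}
$$
By the absence of outliers, the spectra of $K$ on $\Pi\mathcal H'$ and of $T$ on $\Pi'\mathcal H'$ lie in the required supports.

**Step 2: proof of (a).** Choose an ultrafilter containing the convergent subsequence. The bounded sequence defines tuples $H,B$ in $\mathcal H$. Regard $\mathcal H'$ as a real Hilbert space, and put
$$
\Xi=\ell_1B,\qquad V=\sqrt\gamma\,\Pi\ell_2^*B,\qquad \Upsilon=\ell_2V .
$$
Then $ZB=\Xi+V$ and $\sqrt\gamma\,\Upsilon^*B=V^*V$. By (12) and (13),
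$$
\mathfrak m_K(U,\Xi)=\operatorname{diag}(\mathfrak m_K(U),B^*B\,\mu),\qquad
\mathfrak m_T(O,\Upsilon)=\operatorname{diag}(\mathfrak m_T(O),V^*V\,F).
$$
Define $\xi,\zeta$ by $\Xi=\xi(B^*B)^{1/2}$ and $\Upsilon=\zeta(V^*V)^{1/2}$. If a Gram matrix is singular, supply the missing directions from new orthogonal copies of $L^2(\mu)$ or $L^2(F)$. Then $\sqrt\gamma\,\zeta^*B=(V^*V)^{1/2}$, and we have the required model.

**Step 3: preparation for (b).** Given a model, put $\Xi=\xi(B^*B)^{1/2}$ and $\Upsilon=\sqrt\gamma\,\zeta\zeta^*B$. Then
$$
\mathfrak m_T(\Upsilon)=V^*V\,F,\qquad \sqrt\gamma\,\Upsilon^*B=V^*V .
$$
Let $\mathcal N_1$ and $\mathcal P_1$ be the cyclic subspaces of $\Xi$ and $\Upsilon$. Let $H_0,V_0,B_0$ be the components of $H,V,B$ orthogonal to them. Let $\mathcal N_0$ and $\mathcal P_0$ be the cyclic subspaces of $(U,H_0,V_0)$ and $(O,B_0)$.

We may assume $B_0^*B_0\succ0$. Indeed, adding to $B$ a small multiple of an orthonormal tuple in a new summand of $\mathcal P$ gives a model with this property and with an arbitrarily close profile.

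There are bounded deterministic tuples with
$$
\mathfrak m_{K_n}(U_n,H_{0n},V_{0n})\to\mathfrak m_K(U,H_0,V_0),\qquad
\mathfrak m_{T_n}(O_n,B_{0n})\to\mathfrak m_T(O,B_0).
$$
To construct the first, approximate the component of $(H_0,V_0)$ in the cyclic subspace of $U$ by polynomials in $K$ applied to $U$, and use the same polynomials at size $n$. Approximate the measure of the orthogonal component by finitely many rank-one atoms in $\operatorname{supp}\mu$. Realize each atom by a vector in the spectral subspace of $K_n$ for a short interval around it. These subspaces have diverging dimension, so the vectors can be chosen orthogonal to one another and to $U_n$. A diagonal argument completes the construction. The second is identical.

Add these tuples to the seeds. Let $\mathcal C\subseteq\mathcal H'$ be the closed real span of the vectors
$$
A_0\ell A_1\cdots\ell A_kw,
$$
where $w$ is a seed and the $A_i$ are real polynomials in $\Pi,K,T$.

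Every vector of $\mathcal C$ lies in $\mathcal H$ and is represented by a bounded real sequence. This follows by induction on $k$ from $\ell=s-\ell^*$, because (11) and (13) show that $\ell^*$ either shortens such a word or annihilates it.

The seeds define isometries $\iota_0:\mathcal N_0\to\Pi\mathcal C$ and $\jmath_0:\mathcal P_0\to\Pi'\mathcal C$ that intertwine $K$ and $T$.

**Step 4: a fixed point.** Consider the tuples $B'\in(\Pi'\mathcal C)^d$ with $B'^*B'=B^*B$. They form a complete metric space under the distance $\|(B'-B'')(B^*B)^{-1/2}\|$. This space is nonempty because $B_0^*B_0\succ0$.

Given $B'$, extend $\iota_0$ to $\mathcal N_0\oplus\mathcal N_1$, and then $\jmath_0$ to $\mathcal P_0\oplus\mathcal P_1$, by
$$
\iota\{\varphi(K)\Xi\}=\varphi(K)\ell_1B',\qquad
\jmath\{\varphi(T)\Upsilon\}=\varphi(T)\ell_2\,\iota(V).
$$
By (12) and (13), both extensions are intertwining isometries. Thus $B'\mapsto\jmath(B)$ maps our metric space into itself.

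If $B'$ moves by distance $\delta$, then (12) shows that $\iota$ moves by at most $\delta$ in operator norm, and hence so does $\jmath$. The map $\jmath$ does not change on $\mathcal P_0$. Therefore $\jmath(B)$ moves by at most
$$
\delta\,\|(B-B_0)(B^*B)^{-1/2}\| .
$$
The last norm is less than one, since $B_0^*B_0\succ0$. Banach's theorem gives a fixed point $B'=\jmath(B)$.

By (12) and (13), the columns of $\sqrt\gamma\,\ell_2^*\jmath(B)$ lie in the span of $\iota(V)$. Moreover,
$$
\iota(V)^*\sqrt\gamma\,\ell_2^*\jmath(B)=\sqrt\gamma\,\jmath(\Upsilon)^*\jmath(B)=V^*V .
$$
It follows that $\sqrt\gamma\,\ell_2^*\jmath(B)=\iota(V)$, and so $Z\jmath(B)=\iota(\Xi+V)$. The pair $(\iota(H),\jmath(B))$ has the desired profile.

The event in (10) does not depend on the ultrafilter. Thus, in a metric for weak convergence, the distance from the desired profile to those attainable with a fixed norm bound tends to zero along every free ultrafilter. It therefore tends to zero. ∎

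#### A.3.2 Application to the envelope objective

Put $y_n=Y\Gamma$, $K_{0n}=Y\Gamma_0\Gamma_0^TY^T$ and $\Psi_n=a_n^Ta_n+\Omega$. Then $YY^T=K_{0n}+y_ny_n^T$.

Almost surely, the spectral distribution of $K_{0n}$ converges without outliers to $\mu$ (Bai and Silverstein, 1998). Since $y_n$ is Gaussian and independent of $K_{0n}$, we also have $\mathfrak m_{K_{0n}}(y_n)\to\Psi\mu$. Gaussian conditioning gives
$$
X\Sigma_x^{-1/2}=y_n\Psi_n^{-1}a_n^T+Z_nA_n,\qquad A_n=(I-a_n\Psi_n^{-1}a_n^T)^{1/2},
$$
where $Z_n$ has independent $N(0,1/n)$ entries and is independent of $Y$.

Write $G=Y^TH$ and $B=\Sigma_x^{1/2}b$. Then $H^TH\succeq G^TS_Y^{-1}G$, with equality for $H=YS_Y^{-1}G$. Furthermore,
$$
G^TG=H^TYY^TH,\qquad \Gamma^TG=y_n^TH,\qquad b^Tb=B^T\Sigma_x^{-1}B,
$$
$$
\Delta_n=YY^TH-y_n\Psi_n^{-1}a_n^TB-Z_nA_nB .
$$
When $G^TG=I$, the loss is
$$
L(Gb^T)=\operatorname{tr}(B^TB)-2\operatorname{tr}(B^Ta_ny_n^TH)+\operatorname{tr}(a_n^Ta_n).
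$$

Condition on the responses. Apply Lemma 1 with $(K_n,T_n,U_n,O_n)=(K_{0n},\Sigma_x,y_n,a_n)$ to the pair $(H,A_nB)$.

Since $\Omega\succ0$, both $A_n$ and $A_n^{-1}$ have the form $I+a_nC_na_n^T$ with convergent $u\times u$ matrices $C_n$. Hence the profile of $(H,A_nB)$ continuously determines the limits of $\Delta_n^T\Delta_n$, of the loss, and of the other fixed-size matrices above. The limiting operator $A=(I-a\Psi^{-1}a^*)^{1/2}$ satisfies $\zeta^*A=\zeta^*$. Models in the variable $AB$ that satisfy the normalization are therefore exactly the configurations of Section 3.3.

***Upper bound.*** Fix a feasible configuration. Lemma 1(b) gives bounded $(G_n,b_n)$ with
$$
G_n^TG_n\to I,\qquad P_n\to P,\qquad G_n^TS_Y^{-1}G_n\preceq Q+o(1).
$$
In case II it initially gives only $\Delta_n\to0$. However, $YY^T+XX^T$ is bounded below when $\gamma+\kappa>1$, so an $o(1)$ change in $(G_n,b_n)$ makes $\Delta_n=0$. Finally, multiply both matrices on the right by $(G_n^TG_n)^{-1/2}$.

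Applying this to a countable minimizing sequence of configurations gives $\limsup\min J_n\le J_*$ almost surely.

***Lower bound and loss.*** By (9), the matrices $\hat H=YS_Y^{-1}\hat G$ and $\hat B=\Sigma_x^{1/2}\hat b$ are bounded. The matrices $P_n$ and $\hat H^T\hat H$ are also bounded below. For $P_n$, this uses $P_n\succeq\hat G^TS_Y\hat G/(\|X\|^2+\lambda)$ in cases I and II, and the smallest singular value of $(Y,X)$ in case III.

Every subsequence has a further subsequence on which the profiles converge. By Lemma 1(a), the limit comes from a feasible configuration. Its objective is the finite limit of $\min J_n$ along that subsequence, and it is at least $J_*$. By the upper bound, the configuration is a minimizer.

This proves attainment, (i) and (ii). Part (iii) follows from the uniform integrability in (9). ∎

### A.4 Proof of Theorem 4

#### A.4.1 Duality when $d=1$

Here $T=I$. Let $o$ be an orthonormal basis of the span of $a$, and write $B=o\theta+B_\perp$ with $\tau=\|B_\perp\|$. As $\zeta$ varies, the constraint on $V$ becomes $\|V\|^2\le\gamma\tau^2$.

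The matrix $S=o^*a\Psi^{-1}a^*o$ has norm $h<1$. The coefficient of $\xi$ in $\Delta$ has square $\tau^2+\theta^T(I-S)\theta$. After enlarging $\mathcal N$ and renaming $\xi$, we may therefore write
$$
\Delta=KH-w-V,\qquad w=\chi\theta+\tau\xi,\qquad \chi=y\Psi^{-1}a^*o+e(I-S)^{1/2},
$$
where $\mathfrak m_{K_0}(y,e,\xi)=\operatorname{diag}(\Psi,I,1)\mu$. The operators $K$ and $K_0$ agree on the cyclic subspaces of $e$ and $\xi$. We may allow $\tau$ to have either sign.

Now $P=\lambda^{-1}\|\Delta\|^2+\|\theta\|^2+\tau^2$. In case II, the first term is replaced by the constraint $\Delta=0$. With $N=H^*KH$, homogeneity gives
$$
\rho_*=e^{J_*}=\min PQ/N^2 .
$$
Put $\alpha=v/(1-\lambda v)$, and define the quadratic form
$$
\Phi_v(H,\theta,\tau)=H^*D(K)H-2vH^*Kw+v\|w\|^2+\|\theta\|^2+(1-\gamma\alpha)\tau^2 .
$$
Expanding the squares verifies that
$$
P-\rho(2tN-t^2Q)=\Phi_v+\alpha(\gamma\tau^2-\|V\|^2)+\frac{1-\lambda v}{\lambda}\|\Delta-\lambda\alpha V\|^2. \tag{14}
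$$
The last term is absent in case II. Whether $\Phi_v\ge0$ depends only on the spectrum of $K$ and on $\mathfrak m_K(\chi,\xi)$, and hence not on the choice of $\mathcal N$.

**Lemma 2.** *(a) The left side of (14) is nonnegative whenever $\|V\|^2\le\gamma\tau^2$ if and only if $\Phi_v\ge0$ for some $v\in[0,1/\lambda)$. This holds for $\rho=\rho_*$ and every $t>0$. It fails for $\rho>\rho_*$ when $t=1/Q$ at a minimizer with $N=1$.*

*(b) Take such a minimizer, $t=1/Q$, $\rho=\rho_*$, and any $v$ with $\Phi_v\ge0$. Then $v>0$, $\tau\ne0$, and*
$$
\Phi_v(H,\theta,\tau)=0,\qquad D(K)H=vKw,\qquad V=(1-\lambda v)(KH-w),\qquad \|V\|^2=\gamma\tau^2. \tag{15}
$$

*Proof.* We use the S-lemma (see Pólik and Terlaky, 2007). It states that if a real quadratic form $q_1$ is positive somewhere, and a quadratic form $q_0$ is nonnegative wherever $q_1\ge0$, then $q_0-\alpha q_1\ge0$ for some $\alpha\ge0$.

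Take $q_1=\gamma\tau^2-\|V\|^2$. In case I it is positive at $V=0$, $\tau=1$. In case II take $\theta=0$ and $\tau=1$, and let $KH$ be the projection of $\xi$ onto the range of $K$. Then $\|V\|^2=1-\kappa<\gamma$. The equivalence now follows from (14), on minimizing over $V$ in case I. The rest of (a) follows from $\max_t(2tN-t^2Q)=N^2/Q$.

In (b), the left side of (14) vanishes, so every term on the right vanishes. In particular, $\Delta=\lambda\alpha V$.

If $\tau=0$, then $V=\Delta=0$ and $KH=\chi\theta$. Projecting onto the part of $\ker K$ in the cyclic subspace of $e$ gives $\theta=0$. Then $KH=0$, contradicting $N=1$. Thus $\tau\ne0$.

If $v=0$, then $\Phi_0\ge0$ forces $D(K)\succeq0$, and so $\Phi_0(H,\theta,\tau)\ge\tau^2>0$. Thus $v>0$. The identities (15) follow from the vanishing terms and from stationarity of $\Phi_v$ in $H$. ∎

When $D>0$ on $\operatorname{supp}\mu$, differentiation gives
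$$
\partial_vf_0=\int\Big(1-\frac{vz^2}{D}\Big)^2d\mu-\frac{\gamma}{(1-\lambda v)^2},\qquad
\partial_v^2f_0=-2\int\Big(1-\frac{vz^2}{D}\Big)^2\frac{z^2}{D}\,d\mu-\frac{2\gamma\lambda}{(1-\lambda v)^3}<0. \tag{16}
$$

#### A.4.2 The pure noise problem

Take $u=0$ and $d=1$, and let $\bar\rho$ be the value of $\rho_*$ for this problem. Minimizing over $H$ shows that $\Phi_v\ge0$ exactly when $D\ge0$ on $\operatorname{supp}\mu$ and $f_0\ge0$.

We claim that there is $\delta>0$ such that
$$
\text{for every }t>0,\text{ some }v\in[\bar\rho+\delta,1/\lambda)\text{ satisfies }f_0(t,\bar\rho,v)\ge0. \tag{17}
$$
Write $D(z)=\bar\rho(z-t)^2+(v-\bar\rho)z^2$. For $t\in[z_-,z_+]$, take $v$ from Lemma 2(a). Then $D(t)\ge0$ gives $v\ge\bar\rho$, and $f_0\ge0$ gives
$$
\int z^2D^{-1}d\mu\le(1+\bar\rho)/\bar\rho^{\,2}.
$$
On the other hand, $\int z^2(z-t)^{-2}d\mu=\infty$ for every $t\in[z_-,z_+]$. By compactness and Fatou's lemma, $v-\bar\rho$ is bounded away from zero on this interval. For $t$ outside it, use the $v$ of the nearest endpoint, since moving $t$ outward increases $D$ on $[z_-,z_+]$. This proves (17).

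Together with Lemma 2(a), statement (17) shows that $\bar\rho=\rho_0$. By scaling, neither $\rho_0$ nor $\delta$ depends on $\sigma$.

At any minimizer, take $t=1/Q$ and choose $v$ from (17). Then $D>0$, and (15) gives $H=v\tau KD(K)^{-1}\xi$. Using (15), (16) and $N=1$, we obtain
$$
f_0=0,\qquad \partial_vf_0=0,\qquad \tau^2v^2\int z^3D^{-2}\,d\mu=1. \tag{18}
$$
Thus the pair $(t_0,v_0)$ exists.

For uniqueness, fix $v>\rho_0$. As a function of $\log t$, the integral $\int z^2D^{-1}d\mu$ is a constant multiple of the convolution of
$$
x\mapsto\frac1{v-\rho_0+\rho_0(1-e^x)^2}
\qquad\text{and}\qquad
x\mapsto\sqrt{\{(z_+-e^x)(e^x-z_-)\}_+}.
$$
The first function is unimodal and the second is log-concave, so the convolution is unimodal (Ibragimov, 1956; Karlin, 1968). It is also real analytic and nonconstant. Consequently,
$$
f_0(t,\rho_0,v)<\max_{i=1,2}f_0(t_i,\rho_0,v)\qquad\text{whenever }t_1<t<t_2 .
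$$

Suppose that $f_0=\partial_vf_0=0$ at two pairs with $t_1<t_2$. By concavity in $v$, we have $f_0(t_i,\rho_0,v)\le0$ for all $v\in(\rho_0,1/\lambda)$. The last display then contradicts (17). Thus $t_0$ is unique, and strict concavity gives uniqueness of $v_0$. By (18), every minimizer of the pure noise problem has $\tau^2=\tau_0^2$.

#### A.4.3 Weak signals

First let $d=1$, with $u$ arbitrary. Placing a pure noise minimizer orthogonally to the cyclic subspaces of $y$ and $a$ gives $\rho_*\le\rho_0$.

For any $t$, take $\rho=\rho_0$ and $v$ from (17). Then $z^2/D(z)\le1/(v-\rho_0)$ for all $z$. Splitting $w$ into its $y$, $e$ and $\xi$ parts gives
$$
\min_H\Phi_v\ge\tau^2f_0+\theta^T(I-S)\theta\,(f_0+\gamma\alpha)+\theta^TS\theta\Big(1+v-\frac{v^2}{v-\rho_0}\Big).
$$
Here $f_0+\gamma\alpha\ge\gamma\rho_0$, and the last bracket is at least $1-\rho_0-\rho_0^2/\delta$. Hence there is $h_0(\gamma,\kappa,\lambda)>0$ such that the form in $\theta$ is positive definite for all $t$ whenever $h<h_0$.

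Lemma 2 now gives $\rho_*=\rho_0$, and $\theta=0$ at every minimizer. By (15), $H$ and $V$ lie in the cyclic subspace of $\xi$. The minimizer therefore solves the pure noise problem, and
$$
y^*H=0,\qquad a^*B=0,\qquad \|B\|^2=\tau_0^2. \tag{19}
$$

Now let $d$ be arbitrary. The orthogonal sum of $d$ pure noise minimizers gives $J_*\le d\log\rho_0$.

Conversely, take any feasible configuration and a unit vector $g\in\mathbb R^d$. Then $(Hg,Vg,Bg)$ is a configuration with $d=1$, once $\xi$ and $\zeta$ are replaced by suitable unit combinations of their columns. Therefore $(g^TPg)(g^TQg)\ge\rho_0$ for all such $g$. Equivalently,
$$
P-2\rho_0tI+\rho_0t^2Q\succeq0\qquad\text{for all real }t .
$$
By the matrix Fejér–Riesz theorem on the line (Rosenblum and Rovnyak, 1985), this nonnegative matrix polynomial equals $(C_0-tC_1)^*(C_0-tC_1)$ for some complex $d\times d$ matrices $C_0,C_1$. Comparing coefficients gives $C_0^*C_1=\rho_0I+iC_2$ with $C_2$ Hermitian. Hence
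$$
\rho_0^d\det P\det Q=|\det(\rho_0I+iC_2)|^2\ge\rho_0^{2d}.
$$

Thus $J_*=d\log\rho_0$. At a minimizer, $C_2=0$, which implies $Q=\rho_0P^{-1}$. Each vector in an orthonormal eigenbasis of $P$ then gives a minimizer for $d=1$. By (19), $y^*H=0$ and $L_\infty=c^2+d\tau_0^2$. Theorem 3 completes the proof. ∎

### A.5 Proof of Theorem 5

***Part (i).*** The rank-one resolvent formula gives $\mathfrak m_K(y)=s^2\mu_y$. Since $\chi=(c/s^2)y+\sqrt{1-h}\,e$, we have
$$
\mathfrak m_K(\chi,\xi)=\operatorname{diag}(\mu_1,\mu),
$$
and the spectrum of $K$ is $\operatorname{supp}\mu_1$. When $D\ge0$ on this set,
$$
\inf_H\Phi_v=\theta^2f_1+\tau^2f_0 .
$$
Thus $\Phi_v\ge0$ is exactly admissibility, and Lemma 2(a) gives $\rho_*=\min_t\rho(t)$.

Take a minimizer, $t=1/Q$, and any admissible $v$. By Lemma 2(b), $v>0$, $\tau\ne0$ and $f_0=0$.

We next show that $D>0$ on $\operatorname{supp}\mu_1$. Projecting $D(K)H=vKw$ onto the cyclic subspace of $\xi$ gives $\int z^2D^{-2}d\mu<\infty$. Hence $D$ has no zero in $[z_-,z_+]$. Also $D(0)>0$. Every remaining point of $\operatorname{supp}\mu_1$ is an atom, and a zero there would force $f_1=-\infty$.

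The admissible $v$ form an interval, because the S-lemma multipliers form a convex set. On this interval $f_0$ vanishes and is strictly concave by (16). So $v$ is unique.

We now have $H=vKD(K)^{-1}w$ and
$$
\partial_vf_1=\int(1-vz^2/D)^2d\mu_1>0 .
$$
The last two identities in (15) give the first equation in (6), and $N=1$ gives the second. These determine first $\theta^2/\tau^2$ and then $\tau^2$. Finally, $a^*B=c\theta$ and $y^*H=c\theta q$. Substituting in $L_\infty$ and applying Theorem 3 proves (i).

***Part (ii).*** We always have $\rho_*\le\rho_0$, and Section A.4.3 gives $h_c>0$.

If $h<h_c$, choose $h'>h$ at which $\rho_*=\rho_0$. For each $t$, take $v$ such that $(t,\rho_0,v)$ is admissible at $h'$. The measure $\mu_y$ does not depend on $h$, so
$$
f_1(h)=\frac h{h'}f_1(h')+\Big(1-\frac h{h'}\Big)(f_0+\gamma\alpha).
$$
This is nonnegative, and it is positive when $v>0$. By Lemma 2, $\rho_*=\rho_0$ at $h$, and every minimizer has $\theta=0$. As before, (19) follows, and with it the conclusion of Theorem 4.

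If $h>h_c$, then $\rho_*<\rho_0$. A minimizer with $\theta=0$ would be a pure noise configuration with value below $\rho_0$, which is impossible. Since $q>0$, every limit point of $|\Gamma^T\hat G|$ is positive.

Finally, let $\lambda>0$, and let $v_*$ be the root of $1+v=\gamma v/(1-\lambda v)$ in $(0,1/\lambda)$. For $\rho<v<v_*$,
$$
f_0\ge1+v-\frac{\gamma v}{1-\lambda v}-\frac{\kappa v^2}{v-\rho},
$$
which is positive for all $t$ when $\kappa$ is small. Hence $\liminf_{\kappa\to0}\rho_0\ge v_*$.

On the other hand, evaluate (1) at $G=\Gamma$. As in Section A.1, the first quadratic form tends to $v_*\{\Omega+c^2/(1+v_*)\}$. The second tends to $1/\{s^2(1-\kappa)\}$. Therefore
$$
\rho_*\le\frac{v_*}{1-\kappa}\Big(1-\frac{hv_*}{1+v_*}\Big).
$$
For any $\epsilon>0$ and all sufficiently small $\kappa$, this is below $\rho_0$ for every $h\ge\epsilon$. Hence $h_c\to0$. ∎
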